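\documentclass[a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\asto}{\stackrel{a.s.}{\longrightarrow}}
\newcommand{\inlawto}{\stackrel{\mathcal D}{\longrightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\title{A short asymptotic analysis of the explicit estimator in
Barndorff-Nielsen and Shephard stochastic volatility models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Hubalek and Posedel found an explicit estimator for Barndorff-Nielsen and
Shephard models, based on equidistant observations of returns and
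instantaneous variance. They proved it consistent and asymptotically normal
when the stationary variance has moments of every order. We give a short
proof of this result, with the same asymptotic covariance matrix, that needs
only the fourth moment.

The estimator and the true parameter are values of one smooth map, at two
points whose difference is the normalized estimating function. This identity
reduces the problem to the strong law for uncorrelated variables and the
central limit theorem for iid vectors. The proof involves no martingale
central limit theorem, no ergodic theorem, and no calculation of moments
beyond order two.
\end{abstract}

\subsubsection*{KEYWORDS:}
Explicit estimators, Ornstein-Uhlenbeck type volatility, estimating
functions, coupling, asymptotic normality

\section{Introduction}

In the models of Barndorff-Nielsen and Shephard \cite{BNS}, or BNS models,
the variance of an asset jumps upwards with a subordinator and decays
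exponentially. Hubalek and Posedel \cite{HP} considered the situation where
both returns and variance are recorded on a fixed grid. They wrote down six
martingale estimating equations, solved them explicitly, and proved strong
consistency and asymptotic normality of the solution
\cite[Theorems 1 and 2]{HP}; see also the journal article \cite{HP13}.
Our comparisons refer to the text of \cite{HP}.

Their proof first obtains a strong law for all polynomials in the
observations, by induction on the degree and with recursions for conditional
moments of arbitrary order. Consistency follows by computing the limits of
eight empirical moments and substituting them into the estimator. For
normality they verify a Lyapunov condition, apply a martingale central limit
theorem, transfer the result to the empirical moments, and use the delta
method.

A variant of the model is treated in \cite{HPvol} by combining these results
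with the general theory of S\o rensen \cite{Sor}, and optimal estimating
functions are studied in \cite{HP25}. All four papers of Hubalek and Posedel
assume moments of every order. For the Ornstein-Uhlenbeck process alone,
Spiliopoulos \cite{Spi} analyzes moment estimators by means of the mixing
theorem of Masuda \cite{Mas}.

This paper contributes three things. First, we use the explicit solution
twice: applied to the empirical moments it gives the estimator, and applied
to their compensators it gives the true parameter. The estimation error is
therefore a convergent matrix times the normalized estimating function, see
(\ref{key}). The limits of the return moments need not be computed, and the
empirical moments need no central limit theorem. Secondly, we prove
asymptotic normality of the estimating function by restarting the variance
after every $N$ steps, which turns it into an iid sum up to a small error.
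No conditional variances have to be averaged, so the strong law for general
polynomials and the moment recursions drop out, and four moments suffice.
Thirdly, we put the asymptotic covariance matrix in closed form.

Several ingredients have earlier sources. The estimator, the discrete
representation in section~\ref{discrete} and the telescoping step in
Lemma~\ref{slln} are from \cite{HP}. Passing to regression coefficients is
the usual device in conditional least squares; see \cite{OR} and, for the
Heston model, \cite{BPS}, where the true coefficients are also subtracted by
an exact identity. Approximation by independent blocks is classical
\cite{HR}, and coupling a random recursion with a copy that has an
independent past is used for central limit theorems in \cite{WS}. What we add
is the shorter proof that results from combining these ideas, the weaker
hypothesis, and the closed form.

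Section~\ref{model} fixes the model, and section~\ref{main} contains the
whole proof. Section~\ref{num} is a numerical check, and
section~\ref{further} comments on an alternative route. The covariance matrix
is evaluated in Appendix~\ref{explicit}, on which the theorems do not depend.

\section{The model}\label{model}

\subsection{The continuous time model}

Let $W$ be a standard Brownian motion, $Z$ an increasing L\'evy process, and
$V_0\geq0$ a random variable, all three independent. With
$Z_\lambda(t)=Z(\lambda t)$, the log price $X$ and the variance $V$ solve
\begin{align*}
dX(t)&=(\mu+\beta V(t-))\,dt+\sqrt{V(t-)}\,dW(t)+\rho\,dZ_\lambda(t),
 & X(0)&=0,\\
dV(t)&=-\lambda V(t-)\,dt+dZ_\lambda(t), & V(0)&=V_0.
\end{align*}
The law of $V_0$ is the stationary one, with mean $\zeta$ and variance
$\eta$. The parameter is
\[
\theta=(\lambda,\zeta,\eta,\mu,\beta,\rho)^\top\in
\Theta=(0,\infty)^3\times\R^3 .
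\]
Expectations without a subscript refer to the true value $\theta_0$.

\subsection{Discrete observations}\label{discrete}

Fix $\Delta>0$ and put $t_k=k\Delta$, $\gamma=e^{-\lambda\Delta}$ and
$\epsilon=(1-\gamma)/\lambda$. The data are $V_k=V(t_k)$ for $0\le k\le n$
and $X_k=X(t_k)-X(t_{k-1})$ for $1\le k\le n$. Define
\[
Z_k=Z_\lambda(t_k)-Z_\lambda(t_{k-1}),\qquad
U_k=\int_{t_{k-1}}^{t_k}e^{-\lambda(t_k-t)}\,dZ_\lambda(t),\qquad
S_k=\frac{Z_k-U_k}{\lambda}\geq0,
\]
and let $Y_k$ be the integral of $V$ over $(t_{k-1},t_k]$. Integration of the
model equations gives
\begin{equation}\label{rec}
V_k=\gamma V_{k-1}+U_k,\qquad
Y_k=\epsilon V_{k-1}+S_k,\qquad
X_k=\mu\Delta+\beta Y_k+\rho Z_k+\sqrt{Y_k}\,W_k,
\end{equation}
where $W_k=Y_k^{-1/2}\int_{t_{k-1}}^{t_k}\sqrt{V(t-)}\,dW(t)$.\footnote{We
have $Y_k\geq\epsilon V_{k-1}>0$ almost surely. Indeed
$\PP(V_0=0)=\PP(V_1=0)=\PP(V_0=0)\PP(U_1=0)$, and $\PP(U_1=0)<1$ because
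$\zeta>0$.} Given $V_0$ and $Z$, the $W_k$ are independent and standard
normal. Hence the innovations $\omega_k=(U_k,Z_k,W_k)$ are iid and
independent of $V_0$.

\begin{assumption}\label{four}
$\E[V_0^4]<\infty$.
\end{assumption}

This is our only hypothesis. It holds, for example, in the $\Gamma$-OU and
IG-OU models.

\begin{proposition}\label{moments}
The variables $Z_1$, $Y_1$ and $X_1$ have finite fourth moments.
\end{proposition}
\begin{proof}
Use $0\le\gamma Z_1\le U_1\le V_1$, then (\ref{rec}) and
$\E[(\sqrt{Y_1}W_1)^4]=3\E[Y_1^2]$.
\end{proof}

\subsection{Some remarks}

Besides the theorems of Slutsky and L\'evy on weak convergence, we quote two
limit theorems. Let $(A_k)$ be centered, square integrable random vectors.
\begin{itemize}
\item[(LLN)] If the $A_k$ are uncorrelated and $\sup_k\E|A_k|^2<\infty$, then
$n^{-1}\sum_{k\le n}A_k\asto0$. See \cite[Theorem 5.1.2]{Chung}, applied to
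each coordinate.
\item[(CLT)] If the $A_k$ are iid, then
$n^{-1/2}\sum_{k\le n}A_k\inlawto N(0,\Cov A_1)$.
\end{itemize}

\section{The explicit estimator}\label{main}

\subsection{The estimating equations and their solution}

Following \cite{HP}, let
\[
\Xi_k=(V_k,\,V_kV_{k-1},\,V_k^2,\,X_k,\,X_kV_{k-1},\,X_kV_k)^\top,\qquad
G_n(\theta)=\sum_{k=1}^n\big[\Xi_k-f(V_{k-1},\theta)\big],
\]
where $f(v,\theta)=\E_\theta[\Xi_1\mid V_0=v]$ is computed by putting $V_0=v$
in (\ref{rec}).

\begin{lemma}\label{cond}
We have
\begin{equation}\label{f}
f(v,\theta)=\big(a+\gamma v,\ (a+\gamma v)v,\ (a+\gamma v)^2+\sigma,\
b+cv,\ (b+cv)v,\ (a+\gamma v)(b+cv)+\tau\big)^\top,
\end{equation}
with
\begin{equation}\label{coef}
\begin{gathered}
a=(1-\gamma)\zeta,\qquad \sigma=(1-\gamma^2)\eta,\qquad c=\beta\epsilon,\\
b=\Delta\big(\mu+(\beta+\lambda\rho)\zeta\big)-c\zeta,\qquad
\tau=(1-\gamma)\eta(c+2\rho).
\end{gathered}
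\end{equation}
\end{lemma}
\begin{proof}
Stationarity in (\ref{rec}) gives $\E_\theta[U_1]=a$ and
$\Var_\theta U_1=\sigma$. In terms of the mean $\kappa_1$ and the variance
$\kappa_2$ of $Z_\lambda(1)$, these two numbers are $\kappa_1\epsilon$ and
$\kappa_2(1-\gamma^2)/(2\lambda)$. Thus $\kappa_1=\lambda\zeta$ and
$\kappa_2=2\lambda\eta$, and
\[
\E_\theta[Z_1]=\lambda\Delta\zeta,\qquad
\Cov_\theta(U_1,Z_1)=\kappa_2\epsilon=2(1-\gamma)\eta .
\]
It follows that $\E_\theta[S_1]=(\Delta-\epsilon)\zeta$ and
$\Cov_\theta(U_1,S_1)=(1-\gamma)\epsilon\eta$. By (\ref{rec}), given $V_0=v$,
the variable $V_1$ has mean $a+\gamma v$ and variance $\sigma$, the return
$X_1$ has mean $b+cv$, and their covariance is
$\Cov_\theta(U_1,\beta S_1+\rho Z_1)=\tau$.
\end{proof}

As $f$ is quadratic in $v$, there are a vector $\phi(\theta)$ and a
$6\times2$ matrix $\Phi(\theta)$, both smooth in $\theta$, such that
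\[
f(v,\theta)=F\big(\theta,(v,v^2)^\top\big),\qquad
F(\theta,y)=\phi(\theta)+\Phi(\theta)y .
\]
Averaging over $k$ gives
\begin{equation}\label{G}
\frac1nG_n(\theta)=\xi_n-F(\theta,\upsilon_n),\qquad
\xi_n=\frac1n\sum_{k=1}^n\Xi_k,\qquad
\upsilon_n=\frac1n\sum_{k=1}^n(V_{k-1},V_{k-1}^2)^\top .
\end{equation}

\begin{proposition}\label{inverse}
There are an open set $\mathcal O\subset\R^6\times\R^2$ and a smooth map
$g:\mathcal O\to\Theta$, given by (\ref{system}) and (\ref{back}) below, with
the following property. For $\theta\in\Theta$ and $y_2>y_1^2$,
\[
x=F(\theta,y)\quad\Longleftrightarrow\quad
(x,y)\in\mathcal O\ \text{ and }\ g(x,y)=\theta .
\]
\end{proposition}
\begin{proof}
Put $d=y_2-y_1^2$. By (\ref{f}), the equation $x=F(\theta,y)$ is equivalent
to
\begin{equation}\label{system}
\begin{aligned}
x_2-x_1y_1&=\gamma d,&\qquad x_1&=a+\gamma y_1,&\qquad
x_3-x_1^2&=\gamma^2d+\sigma,\\
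x_5-x_4y_1&=cd,& x_4&=b+cy_1,& x_6-x_1x_4&=\gamma cd+\tau .
\end{aligned}
\end{equation}
For $d>0$ these equations determine $\gamma,a,\sigma,c,b,\tau$, in this
order, as smooth functions of $(x,y)$. Let $\mathcal O$ be the set on which
$d>0$, $0<\gamma<1$, $a>0$ and $\sigma>0$. Exactly on this set, the relations
$\gamma=e^{-\lambda\Delta}$ and (\ref{coef}) have a solution
$\theta=g(x,y)$ in $\Theta$, namely
\begin{equation}\label{back}
\begin{gathered}
\lambda=-\frac{\log\gamma}{\Delta},\qquad
\zeta=\frac a{1-\gamma},\qquad
\eta=\frac\sigma{1-\gamma^2},\qquad
\beta=\frac{c\lambda}{1-\gamma},\\
\rho=\frac{\tau}{2(1-\gamma)\eta}-\frac c2,\qquad
\mu=\frac{b+c\zeta}{\Delta}-(\beta+\lambda\rho)\zeta ,
\end{gathered}
\end{equation}
and this solution is unique.
\end{proof}

On the event $\{(\xi_n,\upsilon_n)\in\mathcal O\}$ the equation
$G_n(\theta)=0$ thus has the unique solution
\[
\hat\theta_n=g(\xi_n,\upsilon_n).
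\]
Off this event $\hat\theta_n$ may be defined in any measurable way.
Proposition~\ref{inverse} also gives
\begin{equation}\label{exact}
g\big(F(\theta,y),y\big)=\theta\qquad
\text{for all }\theta\in\Theta\text{ and }y_2>y_1^2 .
\end{equation}

\begin{remark}
Formulas (\ref{system}) and (\ref{back}) are those of
\cite[Proposition 2]{HP}. They are used there on the event
$C_n=\{\xi_n^2>\xi_n^1\upsilon_n^1,\ \upsilon_n^2>(\upsilon_n^1)^2\}$, where
superscripts denote coordinates. This event contains
$\{(\xi_n,\upsilon_n)\in\mathcal O\}$. The last three conditional moments
displayed in \cite[Lemma 1]{HP} contain misprints, such as missing factors
$\Delta$, which do not affect the estimator stated there.
\end{remark}

\subsection{Consistency}

From now on all coefficients are taken at $\theta_0$, and we write
$G_n=G_n(\theta_0)$. By (\ref{rec}), the summands of $G_n$ have the form
\begin{equation}\label{H}
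m_k=\Xi_k-f(V_{k-1},\theta_0)=H(V_{k-1},\omega_k),
\end{equation}
where $H$ is continuous and $\E[H(v,\omega_1)]=0$ for every $v\geq0$. They
are therefore identically distributed martingale differences. They are
square integrable by Proposition~\ref{moments}, and hence uncorrelated. Set
\[
\Upsilon=\Cov m_1=\E\big[\Cov(\Xi_1\mid V_0)\big],\qquad
\upsilon=(\zeta,\zeta^2+\eta)^\top,\qquad
\xi=F(\theta_0,\upsilon)=\E[\Xi_1].
\]

\begin{lemma}\label{slln}
We have $G_n/n\asto0$ and $\upsilon_n\asto\upsilon$.
\end{lemma}
\begin{proof}
The first claim is (LLN). Since $\E\sum_nV_n^4/n^2<\infty$, we have
$V_n^2/n\asto0$. So the telescoping differences
$\xi_n^1-\upsilon_n^1=(V_n-V_0)/n$ and
$\xi_n^3-\upsilon_n^2=(V_n^2-V_0^2)/n$ tend to zero almost surely.
Coordinates one and three of the first claim now read
\[
(1-\gamma)\upsilon_n^1\asto a,\qquad
(1-\gamma^2)\upsilon_n^2-2a\gamma\upsilon_n^1\asto a^2+\sigma ,
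\]
and with (\ref{coef}) this is the second claim.
\end{proof}

\begin{theorem}\label{consistency}
Under Assumption~\ref{four}, almost surely
$(\xi_n,\upsilon_n)\in\mathcal O$ for all large $n$. In particular
$\PP(C_n)\to1$. Moreover $\hat\theta_n\asto\theta_0$.
\end{theorem}
\begin{proof}
By (\ref{G}) and Lemma~\ref{slln},
$(\xi_n,\upsilon_n)\asto(\xi,\upsilon)$. By Proposition~\ref{inverse} this
limit lies in the open set $\mathcal O$, and the continuous map $g$ sends it
to $\theta_0$.
\end{proof}

\subsection{Asymptotic normality}

\begin{proposition}\label{clt}
We have $G_n/\sqrt n\inlawto N(0,\Upsilon)$.
\end{proposition}
\begin{proof}
Take iid copies $V^{(0)},V^{(1)},\ldots$ of $V_0$, independent of everything
else, and fix a block length $N$. At time $jN$ restart the variance from
$V^{(j)}$, keeping the same innovations. That is, for $k=jN+i$ with
$1\le i\le N$ put
\[
\tilde V_{k-1}=V_{k-1}+\gamma^{i-1}\big(V^{(j)}-V_{jN}\big),\qquad
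\tilde m_k=H(\tilde V_{k-1},\omega_k),\qquad
\tilde G_n=\sum_{k=1}^n\tilde m_k .
\]
The sums of the $\tilde m_k$ over the successive blocks are iid copies of
$G_N$, which has covariance $N\Upsilon$. An incomplete last block is bounded
in $L^2$. So (CLT) gives $\tilde G_n/\sqrt n\inlawto N(0,\Upsilon)$, whatever
the value of $N$.

The differences $m_k-\tilde m_k$ are uncorrelated, because each has mean zero
given $V_0$, all the $V^{(j)}$ and $\omega_1,\ldots,\omega_{k-1}$. By
stationarity, their second moments depend only on the position $i$ in the
block and are equal to
\[
\delta_i=\E\big|H(V_{i-1},\omega_i)
-H\big(V_{i-1}+\gamma^{i-1}(V^{(0)}-V_0),\,\omega_i\big)\big|^2 .
\]
Both arguments of $H$ have the law of $(V_0,\omega_1)$, and their distance
tends to zero as $i\to\infty$. Since $H$ is uniformly continuous on compact
sets, the difference tends to zero in probability. Its square is uniformly
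integrable, as both terms have the law of $m_1$. Hence $\delta_i\to0$.

For $t\in\R^6$, the characteristic functions of $G_n/\sqrt n$ and
$\tilde G_n/\sqrt n$ at $t$ differ by at most
\[
|t|\Big(\frac1n\E|G_n-\tilde G_n|^2\Big)^{1/2}
\ \xrightarrow[n\to\infty]{}\
|t|\Big(\frac{\delta_1+\cdots+\delta_N}{N}\Big)^{1/2}.
\]
The right side is arbitrarily small for large $N$, which proves the claim.
\end{proof}

To state the result in the form of \cite[Theorem 2]{HP}, let $\Pi$ be the
$2\times6$ matrix with $\Pi x=(x_1,x_3)^\top$, so that $\Pi\xi=\upsilon$.
Define
\[
P=I-\Phi(\theta_0)\Pi,\qquad h(x)=g(x,\Pi x),\qquad D=h'(\xi),\qquad
B=\partial_xg(\xi,\upsilon).
\]

\begin{theorem}\label{normality}
Under Assumption~\ref{four}, the matrices $P$ and $D$ are invertible, and
\[
\sqrt n\,(\hat\theta_n-\theta_0)\inlawto N(0,T),\qquad
T=B\Upsilon B^\top=D\Sigma D^\top,\quad\text{where}\quad
\Sigma=P^{-1}\Upsilon(P^{-1})^\top .
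\]
\end{theorem}
\begin{proof}
By (\ref{G}) we have $F(\theta_0,\upsilon_n)=\xi_n-G_n/n$. Almost surely, for
large $n$, both $(\xi_n,\upsilon_n)$ and $(\xi_n-G_n/n,\upsilon_n)$ lie in a
fixed ball in $\mathcal O$ around their common limit $(\xi,\upsilon)$. Then
(\ref{exact}) gives
\begin{equation}\label{key}
\hat\theta_n-\theta_0
=g(\xi_n,\upsilon_n)-g\Big(\xi_n-\frac{G_n}n,\upsilon_n\Big)
=\bigg[\int_0^1\partial_xg\Big(\xi_n-t\,\frac{G_n}n,\upsilon_n\Big)dt\bigg]
\frac{G_n}n .
\end{equation}
The matrix in brackets converges almost surely to $B$.
Proposition~\ref{clt} and Slutsky's theorem yield the limit
$N(0,B\Upsilon B^\top)$.

It remains to compare the two forms of $T$. Differentiating (\ref{exact}) at
$(\theta_0,\upsilon)$, in $\theta$ and in $y$, gives
\[
B\,\partial_\theta F=I,\qquad \partial_yg=-B\Phi .
\]
So $B$ is invertible, and $D=B+(\partial_yg)\Pi=BP$. By (\ref{f}) the
$2\times2$ matrix $\Pi\Phi$ is triangular with diagonal $\gamma,\gamma^2$,
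whence $\det P=\det(I-\Pi\Phi)=(1-\gamma)(1-\gamma^2)\neq0$. Thus $D$ is
invertible and $DP^{-1}=B$.
\end{proof}

\section{Numerical illustration}\label{num}

As a check on Appendix~\ref{explicit}, take the $\Gamma$-OU example of
\cite[section 4]{HP}. Here $V_0\sim\Gamma(\nu,\alpha)$, so that
$\nu=\zeta^2/\eta$ and $\alpha=\zeta/\eta$, and $\Delta=1/250$. Our formulas,
with the chain rule for $\nu$ and $\alpha$, give the following asymptotic
standard deviations of $\sqrt n$ times the estimation error.
\[
\begin{array}{l|cccccc}
&\nu&\alpha&\lambda&\mu&\beta&\rho\\\hline
\text{true value}&2.56&64&256&1.2&-0.5&-0.1\\
\text{standard deviation}&4.86&125&650&7.36&253&0.526
\end{array}
\]
All six agree with the values reported in \cite{HP}. The correlation $0$
reported there between the estimates of $\lambda$ and $\rho$ is exact, and
holds in every BNS model, see Remark~\ref{zero}.

\section{Alternative developments}\label{further}

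Identity (\ref{key}) does not depend on how Lemma~\ref{slln} and
Proposition~\ref{clt} are obtained. On a two-sided time axis
$V_k=\sum_{j\ge0}\gamma^jU_{k-j}$, so the sequence $(V_{k-1},\omega_k)$ is a
shift-commuting function of an iid sequence, and is stationary and ergodic.
Lemma~\ref{slln} then also follows from Birkhoff's theorem.
Proposition~\ref{clt} follows from the theorem of Billingsley \cite{Bil} and
Ibragimov \cite{Ibr} that stationary, ergodic, square integrable martingale
differences obey the central limit theorem. The direct arguments above avoid
both results, and so keep the freedom from ergodic theory that is a feature
of \cite{HP}.

\appendix
\section{Explicit covariance calculations}\label{explicit}

We evaluate $T=\Cov(Bm_1)$. Put
\[
\chi=V_0-\zeta,\qquad r_1=V_1-a-\gamma V_0,\qquad r_2=X_1-b-cV_0,\qquad
r=(r_1,r_2)^\top,\qquad s=(\sigma,\tau)^\top,
\]
and let $M\in\R^6$ consist of the three blocks $r$, $\chi r$ and $r_1r-s$. We
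write $Bm_1=JM$ with a constant matrix $J$ and compute $\Omega=\Cov M$. Then
$T=J\Omega J^\top$.

\subsection{The matrix $J$}

By (\ref{f}), the coordinates of $m_1$ are
\begin{gather*}
r_1,\qquad(\zeta+\chi)r_1,\qquad2(\zeta+\gamma\chi)r_1+r_1^2-\sigma,\\
r_2,\qquad(\zeta+\chi)r_2,\qquad
(\xi^4+c\chi)r_1+(\zeta+\gamma\chi)r_2+r_1r_2-\tau .
\end{gather*}
Let a dot denote the derivative with respect to $x$, at $(\xi,\upsilon)$ and
in the direction $m_1$. From (\ref{system}), with $y_1=\zeta$ and $d=\eta$,
\[
\dot\gamma=\frac{\chi r_1}\eta,\quad \dot a=r_1-\zeta\dot\gamma,\quad
\dot\sigma=r_1^2-\sigma,\quad
\dot c=\frac{\chi r_2}\eta,\quad \dot b=r_2-\zeta\dot c,\quad
\dot\tau=r_1r_2-\tau .
\]
Differentiating (\ref{back}), we obtain the coordinates of $Bm_1$:
\begin{gather*}
\dot\lambda=-\frac{\chi r_1}{\Delta\gamma\eta},\qquad
\dot\zeta=\frac{r_1}{1-\gamma},\qquad
\dot\eta=\frac{r_1^2-\sigma+2\gamma\chi r_1}{1-\gamma^2},\\
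\dot\beta=\frac{\chi r_2}{\epsilon\eta}
+\frac{\beta(\epsilon-\Delta\gamma)}{1-\gamma}\,\dot\lambda,\qquad
\dot\rho=\frac1{2\eta}\Big(r_2-\frac\tau\sigma r_1\Big)
\Big(\frac{r_1}{1-\gamma}-\chi\Big),\\
\dot\mu=\frac{r_2+c\dot\zeta}\Delta-(\beta+\lambda\rho)\dot\zeta
-\zeta\big(\dot\beta+\rho\dot\lambda+\lambda\dot\rho\big).
\end{gather*}
These are linear forms in $M$, and they are the rows of $J$. For $\dot\rho$,
note that $r_1(r_2-\tau r_1/\sigma)=\dot\tau-\tau\dot\sigma/\sigma$.

\subsection{The matrix $\Omega$}

Let $K_j$ be the $j$-th cumulant of $V_0$, let $Q=\operatorname{diag}(0,1)$,
and define on $[0,\Delta]$
\[
p(t)=e^{-\lambda t},\qquad q=(1-p)/\lambda,\qquad
\ell=(p,\ \beta q+\rho)^\top .
\]
The variables $U_1$ and $S_1$ are the integrals of $p(\Delta-t)$ and
$q(\Delta-t)$ against $dZ_\lambda(t)$. The joint cumulant of $j\le4$
integrals of this kind is $\kappa_j$ times the integral of the product of
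their kernels, where $\kappa_j$ is the $j$-th cumulant of $Z_\lambda(1)$.
Applied to $U_1$, whose $j$-th cumulant is $(1-\gamma^j)K_j$ by stationarity,
this gives $\kappa_j=j\lambda K_j$.

Now $r=\hat r+(0,\sqrt{Y_1}W_1)^\top$, where $\hat r$ is the centered
integral with kernel $\ell$, and
$Y_1=\Delta\zeta+\epsilon\chi+S_1-\E[S_1]$. Integrating out $W_1$, we get
\[
\E[r_1^j\,rr^\top\mid V_0]=\E[r_1^j\,\hat r\hat r^\top]
+\E[r_1^jY_1\mid V_0]\,Q,\qquad j=0,1,2 .
\]
Expressing these moments by cumulants yields
$\E[rr^\top\mid V_0]=\Gamma_2+\epsilon\chi Q$,
$\E[r_1rr^\top\mid V_0]=\Gamma_3$ and $\Cov(r_1r)=\Gamma_4$, with
\begin{align*}
\Gamma_2&=2\lambda\eta\int_0^\Delta\ell\ell^\top dt+\Delta\zeta\,Q,\\
\Gamma_3&=3\lambda K_3\int_0^\Delta p\,\ell\ell^\top dt
+(1-\gamma)\epsilon\eta\,Q,\\
\Gamma_4&=4\lambda K_4\int_0^\Delta p^2\ell\ell^\top dt
+3\lambda K_3\Big(\int_0^\Delta p^2q\,dt\Big)Q+\sigma\Gamma_2+ss^\top .
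\end{align*}
All integrands are polynomials in $p$, and
$\int_0^\Delta p^j\,dt=(1-\gamma^j)/(j\lambda)$ for $j\geq1$. Since $\chi$
has mean $0$, variance $\eta$ and third moment $K_3$, we conclude that
\[
\Omega=\begin{pmatrix}
\Gamma_2&\epsilon\eta Q&\Gamma_3\\
\epsilon\eta Q&\eta\Gamma_2+\epsilon K_3Q&0\\
\Gamma_3&0&\Gamma_4
\end{pmatrix}.
\]

\begin{remark}\label{zero}
Let $r_*=r_2-\tau r_1/\sigma$. Then $\E[r_1r_*\mid V_0]=0$, and
$\E[r_1^2r_*\mid V_0]$ is constant. Hence $\E[\dot\lambda\dot\rho]=0$, so the
estimates of $\lambda$ and $\rho$ are asymptotically independent.
\end{remark}

\end{document}
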